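\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand\hz{\widehat{z}}
\newcommand\hx{\widehat{x}}
\newcommand\bE{\mathbb{E}}
\newcommand\teta{\tilde{\eta}}
\newcommand\xs{x^{\star}}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\title{A short convergence proof for composite federated learning\\ with heterogeneous data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Zhang, Hu and Johansson for composite Federated Learning (FL) with strongly convex losses. The proof measures client drift from the global model at the end of a round, rather than at its start. One use of the nonexpansiveness of the proximal operator then bounds all local models at once. For the same algorithm and Lyapunov function, the argument also gives a stronger statement. It allows any proper closed convex regularizer and effective step sizes of order $1/L$, and it leaves no residual error when the gradients are exact.
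\end{abstract}

\section{Introduction}

In Federated Learning (FL), $n$ workers fit a common model to data that they keep locally, and a server combines their results \cite{fedavg}. To save communication, each worker takes several gradient steps per round. With heterogeneous data, these steps pull the workers in different directions, an effect known as client drift \cite{scaffold}. Adding a regularizer or a constraint leads to the composite problem
\begin{equation}\label{eq:problem}
\operatorname*{minimize}_{x\in\mathbb{R}^d}\; F(x):=f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i,
\end{equation}
where $f_i$ is the smooth loss of worker $i$ and $g$ is convex.

Zhang, Hu and Johansson \cite{zhj} designed a drift-corrected algorithm for \eqref{eq:problem}. Their main result \cite[Theorem 3.4]{zhj} gives linear convergence up to two residual terms. One is due to gradient noise, and the other involves a bound $B_g$ on the subgradients of $g$.

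The difficulty in the analysis is that each worker accumulates gradients in a pre-proximal model but evaluates them at a post-proximal model. The proof in \cite{zhj} bounds the distance of the pre-proximal models from the starting point of the round by a recursion over the local steps. It then passes to the post-proximal models by means of $B_g$. However, the pre-proximal models move even at the solution $\xs$, unless $\nabla f(\xs)=0$. Terms in $\|\nabla f\|^2$ and $B_g^2$ therefore enter the drift bound and must be carried through the rest of the proof.

\subsection{Contribution}

We compare the post-proximal local models directly with the \emph{next} global model. The server step supplies a subgradient of $g$ at that point, and this lets us write the point as an output of every proximal operator that the workers use. Nonexpansiveness then gives one scalar inequality for the drift.

This removes the recursion over local steps, the passage between the two kinds of local model, the terms in $\|\nabla f\|^2$ and $B_g^2$, and the separate argument for indicator functions. What remains is two short lemmas that use only textbook facts about convex functions. We obtain both Theorem 3.4 and Corollary 3.6 of \cite{zhj}, with better constants and a wider range of step sizes. The residual in $B_g$ disappears, as the experiments in \cite{zhj} had suggested it might.

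\subsection{Related Work}

{\bf Smooth FL Problems.}
For $g=0$, the iteration studied here reduces to SCAFFOLD \cite{scaffold} with full participation, whose drift recursion is adapted in \cite{zhj}. Later analyses of SCAFFOLD include the contraction argument of Mangold et al.\ \cite{mangold} and the last-iterate bound of Dai and Yan \cite{daiyan}. These results concern smooth objectives.

\medskip\noindent
{\bf Composite FL Problems.}
Averaging before the proximal step goes back to Federated Dual Averaging \cite{fedda}. The extended version \cite{zhj2} of \cite{zhj} restates the strongly convex theorem and treats non-convex losses, again with residuals in $B_g$. Two recent papers avoid bounded subgradients by using other algorithms. FedNMap \cite{fednmap} takes normal-map steps and is analyzed by a Lyapunov argument spanning several rounds. REC-FedDyn \cite{recfeddyn} solves local subproblems inexactly with deterministic gradients. Both papers quote the guarantee of \cite{zhj} with its subgradient term, and we know of no proof of that guarantee other than the original one.

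\medskip\noindent
{\bf Proof Techniques.}
We take the idea of measuring inner iterates from the end of an epoch from Mishchenko, Khaled and Richt\'arik \cite[Definition 3]{rr}, who use it for random reshuffling. Inequality \eqref{eq:three} below is standard, and versions of it appear in \cite{rr,scaffold,daiyan}. Identity \eqref{eq:key} is the classical resolvent identity \cite[Chapter 23]{bc}. Its analogue at $\xs$ is used in \cite[Appendix 6.2]{zhj} to motivate the local proximal parameters, but not in the convergence proof. Our treatment of the noise in the server step is the usual one for stochastic proximal methods \cite{lan}. What we add is the use of the resolvent identity at the next global model to bound the drift.

\medskip\noindent
{\bf Notation.}
The Euclidean norm is $\|\cdot\|$. For a family $u=(u_1,\dots,u_n)$ of random vectors in $\mathbb{R}^d$, we write
\[
\overline u:=\frac1n\sum_{i=1}^n u_i,\qquad
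\rms{u}:=\Big(\frac1n\sum_{i=1}^n\bE\|u_i\|^2\Big)^{1/2},
\]
and we identify a single vector with $n$ copies of itself. Since $\rms{\cdot}$ is an $L^2$ norm, it obeys the triangle inequality. Also, $\rms{u}^2=\rms{\overline u}^2+\rms{u-\overline u}^2$, so neither averaging nor centering increases it.

For $\alpha>0$, let $P_{\alpha g}(w):=\arg\min_y\{\alpha g(y)+\frac12\|y-w\|^2\}$, and let $P_{0g}$ be the identity. If $g$ is proper, closed and convex and $\alpha>0$, then $P_{\alpha g}$ is nonexpansive ($1$-Lipschitz) and
\begin{equation}\label{eq:prox}
y=P_{\alpha g}(w)\iff (w-y)/\alpha\in\partial g(y);
\end{equation}
see \cite[Theorems 6.39 and 6.42]{beck}.

\section{Algorithm}

We recall Algorithm 1 of \cite{zhj}. It uses $\tau$ local steps per round, a local step size $\eta>0$ and a server step size $\eta_g>0$. Put $\teta:=\eta\eta_g\tau$. The server holds a pre-proximal model $\hx^r$, written $\overline x^r$ in \cite{zhj}, and the global model is $x^r:=P_{\teta g}(\hx^r)$. Worker $i$ holds a correction $c_i^r$, with $c_i^1=0$.

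In round $r$, worker $i$ starts from $\hz_{i,0}^r=x^r$ and computes
\begin{equation}\label{eq:local}
z_{i,t}^r=P_{t\eta g}(\hz_{i,t}^r),\qquad
\hz_{i,t+1}^r=\hz_{i,t}^r-\eta\,(G_{i,t}^r+c_i^r),\qquad 0\le t<\tau,
\end{equation}
where $G_{i,t}^r$ is a stochastic gradient of $f_i$ at $z_{i,t}^r$ from a mini-batch of size $b$. With $v_i^r:=\frac1\tau\sum_{t<\tau}G_{i,t}^r$, the round ends with the updates
\[
\hx^{r+1}=x^r+\eta_g\Big(\frac1n\sum_{i=1}^n\hz_{i,\tau}^r-x^r\Big),\qquad
c_i^{r+1}=\frac{x^r-\hx^{r+1}}{\teta}-v_i^r.
\]
We need two properties of this iteration.

\medskip\noindent
{\bf The corrections cancel at the server.}
If $\overline c^r=0$, then $\hx^{r+1}=x^r-\teta\,\overline v^r$, and therefore
\begin{equation}\label{eq:server}
x^{r+1}=P_{\teta g}(x^r-\teta\,\overline v^r),\qquad c_i^{r+1}=\overline v^r-v_i^r.
\end{equation}
In particular $\overline c^{r+1}=0$. Since $\overline c^1=0$, \eqref{eq:server} holds in every round.

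\medskip\noindent
{\bf One subgradient serves every local step.}
By \eqref{eq:prox} and \eqref{eq:server},
\begin{equation}\label{eq:p}
p^r:=\frac{x^r-x^{r+1}}{\teta}-\overline v^r\in\partial g(x^{r+1}).
\end{equation}
Reading \eqref{eq:prox} in the other direction gives
\begin{equation}\label{eq:key}
x^{r+1}=P_{t\eta g}(x^{r+1}+t\eta\,p^r)\qquad\text{for all }t\ge0.
\end{equation}
Thus $z_{i,t}^r$ and $x^{r+1}$ are images of two explicit points under the same nonexpansive map.

\section{Analysis}

This section states the assumptions and results. The proofs are in Appendix~\ref{sec:app}.

\begin{assumption}\label{asm:f}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assumption}

\begin{assumption}\label{asm:g}
The regularizer $g:\mathbb{R}^d\to\mathbb{R}\cup\{\infty\}$ is proper, closed and convex.
\end{assumption}

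In \cite{zhj}, $g$ must in addition have subgradients bounded by $B_g$ or be the indicator function of a compact convex set. We need neither condition. Since $F$ is proper, closed and $\mu$-strongly convex, it has a unique minimizer $\xs$, and \cite[Theorem 5.25]{beck}
\begin{equation}\label{eq:growth}
F(y)-F(\xs)\ge\frac\mu2\|y-\xs\|^2\qquad\text{for all }y.
\end{equation}

Let $\mathcal F_t^r$ be the $\sigma$-algebra generated by $\hx^1$ and all mini-batches drawn before step $t$ of round $r$.

\begin{assumption}\label{asm:noise}
Given $\mathcal F_t^r$, the workers sample independently, and the errors $s_{i,t}^r:=G_{i,t}^r-\nabla f_i(z_{i,t}^r)$ satisfy
\[
\bE[s_{i,t}^r\mid\mathcal F_t^r]=0,\qquad \bE[\|s_{i,t}^r\|^2\mid\mathcal F_t^r]\le\sigma^2/b.
\]
\end{assumption}

This is the sampling model of \cite{zhj}. Independence between workers is implicit there: it gives the variance bound $\sigma^2/(n\tau b)$ for the averaged noise in the proof of \cite[Lemma 6.1]{zhj}.

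We keep the Lyapunov function of \cite{zhj}. By \eqref{eq:server}, it can be written as
\begin{equation}\label{eq:lyap}
\Omega^r:=\|x^r-\xs\|^2+\frac1n\sum_{i=1}^n\|\Lambda_i^r-\overline\Lambda^r\|^2,\qquad
\Lambda_i^r:=\eta\tau\big(\nabla f_i(x^r)+c_i^r\big).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{asm:f}--\ref{asm:noise} hold, and let
\begin{equation}\label{eq:step}
\teta\le\frac1{20L},\qquad \eta_g\ge\sqrt n.
\end{equation}
Then, for every $R\ge1$,
\[
\bE[\Omega^{R+1}]\le(1+\mu\teta)^{-R}\,\bE[\Omega^1]+\frac{6\eta\eta_g}{\mu}\frac{\sigma^2}{nb}.
\]
\end{theorem}

The residual in Theorem~\ref{thm:main} comes from the noise alone. With exact gradients and $\teta=1/(20L)$, the algorithm reaches any accuracy $\epsilon$ in $\mathcal O((L/\mu)\log(1/\epsilon))$ rounds. The results of \cite{zhj} are a special case.

\begin{corollary}\label{cor:zhj}
Let Assumptions \ref{asm:f}--\ref{asm:noise} hold, and let $\teta\le\mu/(150L^2)$ and $\eta_g=\sqrt n$. Then, for every $R\ge1$ and every $B_g\ge0$,
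\[
\bE[\Omega^{R+1}]\le\Big(1-\frac{\mu\teta}{3}\Big)^R\bE[\Omega^1]+\frac{30\eta\eta_g}{\mu}\frac{\sigma^2}{nb}+\frac{21\tau\eta\eta_g}{\mu n}B_g^2.
\]
\end{corollary}

This is the bound of \cite[Theorem 3.4]{zhj}, for both classes of regularizers considered there. Taking $B_g=0$ gives \cite[Corollary 3.6]{zhj} without its hypothesis $\nabla f(\xs)=0$. The restatement in \cite{zhj2} assumes strong convexity only of the average $f$, and Appendix~\ref{app:average} covers that version too.

\section{Conclusion}

We have reproved the convergence theorem of \cite{zhj} by measuring client drift from the next global model. The local proximal parameters $t\eta$ make this comparison possible through the resolvent identity. The shorter argument also shows that the algorithm, without modification, converges linearly to the solution under exact gradients for every proper closed convex regularizer.

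\section{Appendix}\label{sec:app}

\subsection{Proof of Theorem \ref{thm:main}}

Fix a round $r$. We drop the superscript $r$ and write $+$ for $r+1$. Define
\[
D:=\max_{0\le t<\tau}\rms{z_t-x^+},\qquad
\Delta:=\rms{x-x^+},\qquad
\delta:=\Lambda-\overline\Lambda,\qquad
\nu:=\frac{\teta\sigma}{\sqrt{n\tau b}},
\]
so that $\bE[\Omega]=\rms{x-\xs}^2+\rms{\delta}^2$. We may assume $\bE[\Omega^1]<\infty$. All norms below are then finite, because the gradients and proximal operators are Lipschitz and the noise is square integrable.

By Assumption~\ref{asm:noise}, the $s_{i,t}$ are pairwise orthogonal in $L^2$. Put $\xi:=\frac1{n\tau}\sum_{i,t}s_{i,t}$. Since $\eta_g\ge\sqrt n$, we have for $0\le t\le\tau$
\begin{equation}\label{eq:noise}
\teta\,\rms{\xi}\le\nu,\qquad
\eta\,\rms{\textstyle\sum_{k<t}s_k}\le\eta\sigma\sqrt{\tau/b}\le\nu.
\end{equation}
For $y\in\{x,x^+\}$, consider the accumulated gradient error
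\[
e_{i,t}(y):=\eta\sum_{k<t}\big(G_{i,k}-\nabla f_i(y)\big)
=\eta\sum_{k<t}\big(\nabla f_i(z_{i,k})-\nabla f_i(y)\big)+\eta\sum_{k<t}s_{i,k}.
\]
Because $z_{i,0}=x$, both choices of $y$ satisfy $\rms{z_k-y}\le2D$ for $k<\tau$. The triangle inequality, \eqref{eq:noise} and $\eta\tau L\le\teta L\le1/20$ give
\begin{equation}\label{eq:error}
\rms{e_t(y)}\le2\eta\tau LD+\nu\le\frac D{10}+\nu,\qquad 0\le t\le\tau.
\end{equation}
This step does not require $y$ to be independent of the noise.

We first bound the drift.

\begin{lemma}\label{lem:drift}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\frac{D^2}{11}\le\frac{\Delta^2}2+\rms{\delta}^2+\nu^2.
\]
\end{lemma}

\begin{proof}
Let $0\le t<\tau$. By \eqref{eq:local}, \eqref{eq:key} and nonexpansiveness,
$\|z_{i,t}-x^+\|\le\|\hz_{i,t}-x^+-t\eta p\|$. By \eqref{eq:local} and \eqref{eq:p},
\begin{align*}
\hz_{i,t}-x^+-t\eta p
&=\Big(1-\frac{t\eta}{\teta}\Big)(x-x^+)-\eta\sum_{k<t}(G_{i,k}+c_i-\overline v)\\
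&=\Big(1-\frac{t\eta}{\teta}\Big)(x-x^+)-e_{i,t}(x)-\frac t\tau\big(\delta_i-\overline e_\tau(x)\big),
\end{align*}
where the second line uses $\delta_i=\eta\tau(\nabla f_i(x)+c_i-\nabla f(x))$ and $\overline e_\tau(x)=\eta\tau(\overline v-\nabla f(x))$. Both $1-t\eta/\teta$ and $t/\tau$ lie in $[0,1]$. Taking $\rms{\cdot}$, applying \eqref{eq:error} and maximizing over $t$, we get
\[
D\le\Delta+\rms{\delta}+\frac D5+2\nu.
\]
Hence, by the Cauchy--Schwarz inequality,
\[
D^2\le\frac{25}{16}\big(\Delta+\rms{\delta}+2\nu\big)^2
\le\frac{25}{16}(2+1+4)\Big(\frac{\Delta^2}2+\rms{\delta}^2+\nu^2\Big),
\]
and $175/16<11$.
\end{proof}

The server step yields a negative term $-\Delta^2/2$, which will cancel the $\Delta^2/2$ in Lemma~\ref{lem:drift}.

\begin{lemma}\label{lem:server}
Under the hypotheses of Theorem~\ref{thm:main},
\[
(1+\mu\teta)\rms{x^+-\xs}^2\le\rms{x-\xs}^2-\frac{\Delta^2}2+\frac{D^2}{20}+2\nu^2.
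\]
\end{lemma}

\begin{proof}
For any $z$, smoothness and convexity give
\[
f_i(x^+)\le f_i(z)+\langle\nabla f_i(z),x^+-z\rangle+\frac L2\|z-x^+\|^2,\qquad
f_i(\xs)\ge f_i(z)+\langle\nabla f_i(z),\xs-z\rangle.
\]
Subtracting, we obtain
\begin{equation}\label{eq:three}
\langle\nabla f_i(z),x^+-\xs\rangle\ge f_i(x^+)-f_i(\xs)-\frac L2\|z-x^+\|^2.
\end{equation}
Take $z=z_{i,t}$ and average over $i$ and $t$, noting that the gradients average to $\overline v-\xi$. Adding the subgradient inequality $\langle p,x^+-\xs\rangle\ge g(x^+)-g(\xs)$ and using \eqref{eq:growth}, we find
\begin{equation}\label{eq:monotone}
\langle\overline v-\xi+p,\,x^+-\xs\rangle\ge\frac\mu2\|x^+-\xs\|^2-\frac L{2n\tau}\sum_{i,t}\|z_{i,t}-x^+\|^2.
\end{equation}
Since $x$ is $\mathcal F_0^r$-measurable, $\bE\langle\xi,x-\xs\rangle=0$. Thus, by \eqref{eq:noise},
\[
\teta\,\bE\langle\xi,x^+-\xs\rangle=\teta\,\bE\langle\xi,x^+-x\rangle\ge-\nu\Delta.
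\]
Finally, $x-x^+=\teta(\overline v+p)$ by \eqref{eq:p}, so expanding the square gives
\begin{align*}
\rms{x-\xs}^2
&=\rms{x^+-\xs}^2+\Delta^2+2\teta\,\bE\langle\overline v+p,\,x^+-\xs\rangle\\
&\ge(1+\mu\teta)\rms{x^+-\xs}^2+\Delta^2-\teta LD^2-2\nu\Delta.
\end{align*}
The claim follows from $\teta L\le1/20$ and $2\nu\Delta\le\Delta^2/2+2\nu^2$.
\end{proof}

It remains to add the second part of $\Omega^+$. By \eqref{eq:server} and \eqref{eq:lyap}, $\delta_i^+=\overline e_\tau(x^+)-e_{i,\tau}(x^+)$. Centering does not increase $\rms{\cdot}$, so \eqref{eq:error} and $1+\mu\teta\le3/2$ give
\[
(1+\mu\teta)\rms{\delta^+}^2\le\frac32\Big(\frac D{10}+\nu\Big)^2\le\frac{3D^2}{100}+3\nu^2.
\]
Add this to Lemma~\ref{lem:server}, note that $\frac1{20}+\frac3{100}<\frac1{11}$, and apply Lemma~\ref{lem:drift}:
\[
(1+\mu\teta)\,\bE[\Omega^+]
\le\rms{x-\xs}^2-\frac{\Delta^2}2+\frac{D^2}{11}+5\nu^2
\le\bE[\Omega]+6\nu^2.
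\]
Iterating over $r=1,\dots,R$ proves the theorem, because
\[
6\nu^2\sum_{k\ge1}(1+\mu\teta)^{-k}=\frac{6\nu^2}{\mu\teta}=\frac{6\eta\eta_g}{\mu}\frac{\sigma^2}{nb}.\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{cor:zhj}}

\begin{proof}
Since $\mu\le L$, we have $\teta\le1/(150L)$, so \eqref{eq:step} holds. Apply Theorem~\ref{thm:main} together with $(1+u)^{-1}\le1-u/3$, which is valid for $0\le u\le2$, at $u=\mu\teta$.
\end{proof}

\subsection{Strong convexity of the average only}\label{app:average}

Suppose that each $\nabla f_i$ is $L$-Lipschitz and $f$ is $\mu$-strongly convex, while the individual $f_i$ may be non-convex. Convexity of the $f_i$ was used only to derive \eqref{eq:monotone}. Since $\nabla f(x^+)+p\in\partial F(x^+)$ and $0\in\partial F(\xs)$, strong monotonicity of $\partial F$ and Young's inequality give instead
\begin{align*}
\langle\overline v-\xi+p,\,x^+-\xs\rangle
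&\ge\mu\|x^+-\xs\|^2-\frac L{n\tau}\sum_{i,t}\|z_{i,t}-x^+\|\,\|x^+-\xs\|\\
&\ge\frac\mu2\|x^+-\xs\|^2-\frac{L^2}{2\mu n\tau}\sum_{i,t}\|z_{i,t}-x^+\|^2.
\end{align*}
This is \eqref{eq:monotone} with $L^2/\mu$ in place of $L$. Hence the bound of Theorem~\ref{thm:main} holds for $\teta\le\mu/(20L^2)$ and $\eta_g\ge\sqrt n$, and the bound of Corollary~\ref{cor:zhj} holds with its step sizes unchanged.

\end{document}
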